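\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{An elementary proof of the parsimony threshold for ancestral states on Yule trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Substitutions gradually erase the state of an ancestor, while speciation makes new copies of whatever remains of it. Which process wins when the ancestral state is estimated by maximum parsimony? For a symmetric two-state character on a Yule tree, Gascuel and Steel showed that parsimony keeps an advantage over guessing precisely when the speciation rate exceeds six times the substitution rate, and they found its limiting accuracy. Their argument uses the phase portrait of a planar dynamical system. In this paper, we give a short proof of the whole theorem using only one-variable calculus. We express the accuracy through two quantities, the odds of a tie and the chance that two untied estimates disagree, and show that both increase with time. The monotonicity of the accuracy, its limit and the threshold then follow together, for all values of the rates, including the critical one.
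\end{abstract}
\end{frontmatter}

\section{Introduction}

A single present-day species says almost nothing about the state of a sufficiently remote ancestor. A whole clade may say a good deal, since the time that allows substitutions to accumulate also allows lineages to multiply. How much of this information is recovered depends on the method of estimation. Maximum parsimony (MP) is a natural method to examine, as it needs the topology of the tree but not its branch lengths.

For the symmetric two-state model on a Yule tree, the performance of MP was determined by Gascuel and Steel (Theorem 2.3 of \cite{gas}; our references are to the arXiv version). As the tree grows, the accuracy tends to an explicit limit, which exceeds $\frac12$ exactly when the ratio of speciation rate to substitution rate exceeds $6$. Mossel and Steel \cite{mos} later showed that the corresponding ratio for majority rule is $4$ (for the value $6$ they also cite a project report \cite{li}, which we have not consulted). The accuracy of MP on other trees has been studied by several authors (e.g.\ \cite{her, roc, zha}). In particular, Roch and Wang \cite{roc} give a general sufficient condition for MP to beat guessing. It applies to Yule trees above the threshold, but does not give the limiting accuracy or the behaviour below the threshold.

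The proof in \cite{gas} begins with differential equations for the probabilities that MP is right, wrong or tied. It then excludes limit cycles by Dulac's criterion, lists the equilibria, and chooses among them by an eigenvalue analysis. Two points need further work in that approach. The monotonicity of the accuracy, on which the bound for finite trees depends, is stated without a separate argument. Also, at the critical ratio the Jacobian has a zero eigenvalue, so linearization does not settle stability.

Here we start from the same equations, and replace all of the subsequent analysis by a change of variables and one short lemma. In the new variables the solution is increasing and bounded, so it converges, and the signs of its derivatives identify the limit. The idea behind the lemma is familiar from the theory of cooperative differential equations (see Chapter 3 of \cite{smi}): if each variable promotes the growth of the other, a solution that starts by increasing keeps increasing. Our contribution is to find variables in which parsimony behaves in this way. We use no result from that theory, or from any of the papers above.

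\subsection{Preliminaries}

A Yule tree $T$ of height $t$ is obtained by starting with one lineage and letting every lineage split in two, independently, at rate $\lambda>0$ until time $t$. The root is thus incident with one edge, the {\em stem}. Along each lineage, a character switches between the states $0$ and $1$ at rate $\mu$. At a split, both new lineages inherit the current state and then evolve independently. We put $\rho=\mu/\lambda$ and assume that $\mu>0$ (when $\mu=0$, MP is always correct). By symmetry, we may take the true root state to be $0$.

Given the states at the leaves, let $c_T(i)$ be the least number of edges whose ends differ in state, over all assignments of states to the other vertices that put state $i$ at the root. MP selects the state $i$ with the smaller value of $c_T(i)$, and breaks a tie with a fair coin. Let:
$$\sigma(T)=c_T(1)-c_T(0).$$
Changing the root state affects only the stem, so $\sigma(T)\in\{1,-1,0\}$. These values correspond to MP being right, wrong and tied. Following \cite{gas}, we write:
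$$S_t=\PP(\sigma(T)=1),\quad D_t=\PP(\sigma(T)=-1),\quad E_t=\PP(\sigma(T)=0).$$
The {\em accuracy} of MP, that is, the probability that it returns the true state, is:
\begin{equation}
\label{acc}
P_t=S_t+\tfrac12E_t=\tfrac12(1+S_t-D_t).
\end{equation}

We need the two-state form of the rule of Fitch \cite{fit} and Hartigan \cite{har} (a proof is included in the Appendix).

\begin{lemma}
\label{fitch}
Suppose that the stem of $T$ ends in a split, and let $T_1,T_2$ be the two subtrees rooted there, each with its own stem. Then, with $\sgn(0)=0$:
$$\sigma(T)=\sgn\bigl(\sigma(T_1)+\sigma(T_2)\bigr).$$
\end{lemma}

\section{Root state estimation by parsimony on a Yule tree}

Measuring time in units of $1/\lambda$ changes the rates to $1$ and $\rho$, and does not affect monotonicity or limits. We use these units in all of the proofs in this section, and omit the subscript $t$ where convenient.

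\subsection{Ties and disagreements}

We first recover the equations of \cite{gas}, by conditioning on the first event on the initial lineage. If there is none before time $t$, then $\sigma(T)=1$. Otherwise, let $s$ be the time remaining after this event. A substitution restarts the process from state $1$, which exchanges the roles of $S_s$ and $D_s$. A split produces two independent trees of height $s$ with root state $0$, to which Lemma~\ref{fitch} applies. Thus:
\begin{align*}
S_t&=e^{-(1+\rho)t}+\int_0^t e^{-(1+\rho)(t-s)}\bigl(\rho D_s+S_s^2+2S_sE_s\bigr)\,ds,\\
D_t&=\int_0^t e^{-(1+\rho)(t-s)}\bigl(\rho S_s+D_s^2+2D_sE_s\bigr)\,ds.
\end{align*}
The integrands are bounded, so $S$, $D$ and $E=1-S-D$ are continuous, and hence continuously differentiable. We obtain $S_0=1$, $D_0=0$ and:
\begin{align*}
S'&=-(1+\rho)S+\rho D+S^2+2SE,\\
D'&=-(1+\rho)D+\rho S+D^2+2DE.
\end{align*}
As in the work on fixed trees in \cite{roc, zha}, it helps to take the difference $\Delta=S-D$ and the sum $A=S+D=1-E$. Subtracting and adding the two equations gives:
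\begin{equation}
\label{sumdiff}
\Delta'=(E-2\rho)\Delta,\qquad A'=EA-2SD.
\end{equation}
In particular, $\Delta_t=\exp\int_0^t(E_s-2\rho)\,ds$, so $A\geq\Delta>0$ at all times.

We may therefore define:
$$x=\frac{E}{A},\qquad y=\frac{2SD}{A^2}.$$
Here $x$ is the odds of a tie, and $y$ is the probability that two independent runs of the process give different MP estimates, given that neither is tied. Since $1+x=1/A$ and $1-2y=(\Delta/A)^2$, we have:
\begin{equation}
\label{back}
y<\frac12,\qquad E=\frac{x}{1+x},\qquad \Delta=\frac{\sqrt{1-2y}}{1+x}.
\end{equation}
By (\ref{sumdiff}), $A'/A=E-Ay$. It follows that $(1/A)'=y-E/A$ and that $(\Delta/A)'=(Ay-2\rho)\,\Delta/A$. In terms of $x$ and $y$, these two identities read:
\begin{equation}
\label{system}
x'=y-x,\qquad y'=(1-2y)\left(2\rho-\frac{y}{1+x}\right),
\end{equation}
with $x_0=y_0=0$.

The next lemma is the key step. Informally, $x$ trails behind $y$, so it is still rising at any moment when $y$ might come to rest, and a rise in $x$ pushes $y$ further up.

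\begin{lemma}
\label{mono}
For all $t>0$ we have $x'_t>0$ and $y'_t>0$.
\end{lemma}
\begin{proof}
The ratio $z=y/(1+x)$ starts at $0$. Let $\tau>0$ be the first time at which it equals $2\rho$, with $\tau=\infty$ if there is no such time. Since $y<\frac12$, Eqn.~(\ref{system}) gives $y'>0$ on $[0,\tau)$. Solving $x'=y-x$, we then find that for every finite $t$ with $0<t\leq\tau$:
$$x_t=\int_0^t e^{s-t}y_s\,ds\leq(1-e^{-t})y_t<y_t,$$
and so $x'_t>0$. If $\tau$ were finite, we would have $y'_\tau=0$, and hence:
$$z'_\tau=-\frac{y_\tau x'_\tau}{(1+x_\tau)^2}<0.$$
This is impossible, because $z$ reaches $2\rho$ from below. Thus $\tau=\infty$.
\end{proof}

\subsection{The limiting accuracy and the critical ratio}

We can now prove the theorem of Gascuel and Steel, which consists of parts (i) and (ii) below together with the monotonicity of $P_t$ for $\lambda\geq6\mu$. It is convenient to state it with the limiting probability of a tie, since one formula then covers both sides of the threshold.

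\begin{theorem}
\label{main}
Let $\lambda,\mu>0$, and let $\eta=\min\{2\rho,\frac13\}$. As $t$ increases from $0$ to $\infty$, the probability $E_t$ of a tie increases strictly to $\eta$, and the accuracy $P_t$ decreases strictly to $\frac12\bigl(1+\sqrt{(1-3\eta)(1-\eta)}\bigr)$. Consequently:
\begin{itemize}
\item[(i)] When $\lambda\geq6\mu$, every $t\geq0$ satisfies:
$$P_t\geq\lim_{s\to\infty}P_s=\frac12\left(1+\sqrt{(1-6\rho)(1-2\rho)}\right)\geq1-3\rho,$$
so that $P_t$ tends to $1$, uniformly in $t$, as $\rho\to0$.
\item[(ii)] When $\lambda<6\mu$, the accuracy $P_t$ tends to $\frac12$ as $t\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{mono} and (\ref{back}), $E$ is strictly increasing, while $\Delta$, and hence $P=\frac12(1+\Delta)$, is strictly decreasing.

The functions $x$ and $y$ are increasing, and $x=y-x'\leq y<\frac12$, so both converge. By (\ref{system}) their derivatives also converge, necessarily to $0$ since $x$ and $y$ are bounded. The first equation in (\ref{system}) then shows that $x$ and $y$ have a common limit $L$. Let $q=L/(1+L)$, which is the limit of $E$. Then:
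$$\frac{1}{1+L}=1-q,\qquad 1-2L=\frac{1-3q}{1-q}.$$
The two factors of $y'$ in (\ref{system}) are positive and their product tends to $0$. Their limits are $1-2L$ and $2\rho-q$. Thus $1-3q$ and $2\rho-q$ are non-negative and at least one of them is zero; in other words, $q=\min\{2\rho,\frac13\}=\eta$. By (\ref{back}):
$$\lim_{t\to\infty}\Delta_t=\frac{\sqrt{1-2L}}{1+L}=\sqrt{(1-3\eta)(1-\eta)},$$
and Eqn.~(\ref{acc}) gives the limit of $P_t$.

For part (i), we have $\eta=2\rho$, and the last inequality holds because $1-2\rho\geq1-6\rho\geq0$. For part (ii), we have $\eta=\frac13$.
\end{proof}

\section{Discussion}

We have obtained the threshold, the limiting accuracy and the bound for finite trees from one fact, namely that $x$ and $y$ increase with the height of the tree. There was no need to exclude periodic orbits or to examine the stability of any equilibrium, and the critical case $\lambda=6\mu$ required no separate treatment.

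The argument also offers a simple reading of the number $6$. In the original units of time, the first equation in (\ref{sumdiff}) is:
$$\frac{d}{dt}\log(2P_t-1)=\lambda E_t-2\mu.$$
Substitution wears away the advantage of MP over guessing at rate $2\mu$, and speciation restores it at rate $\lambda E_t$. Ties become more frequent until these rates balance, if they can. However, the odds of a tie never exceed the chance of a disagreement, which is below $\frac12$, and so $E_t<\frac13$. A balance therefore requires $\lambda/3\geq2\mu$. When $\lambda<6\mu$, the same equation gives:
$$0<P_t-\tfrac12\leq\tfrac12e^{-(2\mu-\lambda/3)t},$$
and the exponential rate is exact, since $E_t\to\frac13$.

Gascuel and Steel conjectured that a similar threshold exists for the symmetric model on more than two states (Conjecture 2.4 of \cite{gas}). Ties then come in several sizes, and our proof does not cover that setting. It would be of interest to know whether suitable ratios of their probabilities are again monotone in time.

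\section{Appendix: Proof of Lemma~\ref{fitch}}

If the lower end of the stem is given state $i$, the least number of changes below it is $b(i)=c_{T_1}(i)+c_{T_2}(i)$. Allowing for a change on the stem, we have:
$$c_T(i)=\min\{b(i),\,b(1-i)+1\}.$$
Let $m=\min\{b(0),b(1)\}$. As $b$ takes integer values, $c_T(i)$ equals $m$ if $b(i)=m$, and equals $m+1$ otherwise. Hence:
$$\sigma(T)=\sgn\bigl(b(1)-b(0)\bigr)=\sgn\bigl(\sigma(T_1)+\sigma(T_2)\bigr),$$
as claimed. This also shows that the MP estimate is the same whether it is read at the root or at the first split.

\begin{thebibliography}{99}

\bibitem{fit}
W.M. Fitch, Toward defining the course of evolution: minimum change for a specific tree topology, Syst. Zool. 20 (1971), 406--416.

\bibitem{gas}
O. Gascuel, M. Steel, Inferring ancestral sequences in taxon-rich phylogenies, Math. Biosci. 227 (2010), 125--135; arXiv:1004.1212.

\bibitem{har}
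J.A. Hartigan, Minimum mutation fits to a given tree, Biometrics 29 (1973), 53--65.

\bibitem{her}
L. Herbst, T. Li, M. Steel, Quantifying the accuracy of ancestral state prediction in a phylogenetic tree under maximum parsimony, arXiv:1805.00548 (2018).

\bibitem{li}
H. Li, Ancestral reconstruction: comparing majority rule with parsimony, project report, University of Canterbury, 2011 (as cited in \cite{mos}).

\bibitem{mos}
E. Mossel, M. Steel, Majority rule has transition ratio 4 on Yule trees under a 2-state symmetric model, arXiv:1404.2681 (2014).

\bibitem{roc}
S. Roch, K.-C. Wang, Sufficient condition for root reconstruction by parsimony on binary trees with general weights, arXiv:1708.02524 (2017).

\bibitem{smi}
H.L. Smith, Monotone dynamical systems: an introduction to the theory of competitive and cooperative systems, American Mathematical Society, Providence, 1995.

\bibitem{zha}
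L. Zhang, J. Shen, J. Yang, G. Li, Analyzing the Fitch method for reconstructing ancestral states on ultrametric phylogenetic trees, Bull. Math. Biol. 72 (2010), 1760--1782; arXiv:0906.3106.

\end{thebibliography}
\end{document}
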